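# A Note on Spike-Induced Waves and a Five-Halves Threshold Law for Neuro-spike Communication on Directed Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this note, we show that neuro-spike communication can sustain a collective motion that is absent from the agents, from their blended dynamics, and from the diffusive network being emulated. For an open set of Hurwitz $2\times2$ matrices, a directed ring of $N$ identical linear agents has an exact rotating wave with amplitude of order $\alpha\sqrt k$. Here $\alpha$ is the spike amplitude, and $k$ is any gain between a large constant and a small multiple of $N^2$. We prove a matching upper bound, valid at every gain on balanced, strongly connected graphs of bounded degree, for agents that contract in a common metric and whose heterogeneity is compensated by bounded offsets. For this class, a firing threshold of order $\Gamma^{5/2}$ guarantees accuracy $\Gamma$ at every network size. Two alternating types of affine agents on an even directed ring with $N\ge\Gamma^{-3/4}$ show that no tuning improves this exponent. Thus the quadratic law known for a fixed network has no size-independent version. The lower bounds are worst-case over initial conditions, and we do not claim that the waves are attracting.

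## 1 Introduction

Scalability is a basic requirement on a coordination protocol: adding agents should not force each agent to communicate much faster. We study this requirement for networks

$$\dot x_i=f_i(t,x_i)+u_i,\qquad x_i\in\mathbb R^n,\quad i\in\mathcal N:=\{1,\dots,N\},\tag{1}$$

whose agents exchange only spikes. Under diffusive coupling $u_i=k\sum_{p\in\mathcal N_i}(x_p-x_i)$ with large $k$, the agents approximately follow the *blended dynamics*

$$\dot s=\frac1N\sum_{i\in\mathcal N}f_i(t,s)=:\bar f(t,s),\tag{2}$$

provided that (2) is suitably stable [2,3].

Jang, Song, Lee, and Shim [1] implement this coupling with the integrate-and-fire amplifier studied in [4]. Every state component is encoded by signed spikes of amplitude $\alpha$, with firing threshold $\Delta$ and gain $k=\alpha/\Delta$. For contractive blended dynamics and $k>k^\star$, they prove [1, Theorem 6]

$$\limsup_{t\to\infty}\|x_i-s\|\le\beta_1\alpha+\frac{\beta_2+\beta_3\alpha}{k-k^\star}.\tag{3}$$

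For a fixed heterogeneous network, a small error $\Gamma$ is then certified with $\Delta\approx\Gamma^2/(4\beta_1\beta_2)$.

The constants deteriorate quickly with size. On the directed ring, which is the topology simulated in [1], $\beta_1$ has order $N^{5/2}$ and $k^\star$ has order $N^2$. This is so even for identical stable agents, which diffusive coupling synchronizes at every gain. We therefore ask: *when the diffusive network is accurate uniformly in its size, does its spike implementation obey a size-independent quadratic law?*

The answer is negative, and we determine the law that holds instead.

- For agents that contract in a common metric and admit bounded offsets (Assumptions 3 and 4), the error on graphs of bounded degree is $O(\alpha\sqrt k+1/k)$ for all $k\ge1$, uniformly in $N$ (Theorem 2).
- For suitable identical, stable, linear planar agents on a directed ring, periodic solutions attain the order $\alpha\sqrt k$ whenever $k_0\le k\le c_1N^2$ (Theorem 5). Their worst error over all gains has order exactly $N\alpha$.
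- In this class, the best size-independent threshold has order $\Gamma^{5/2}$ (Theorem 8). The lower bound covers every tuning, including $k>k^\star$.

The mechanism comes from two features of the architecture. First, each amplifier has two neurons, and the idle one retains its potential. The averaged encoding error therefore acts as a relay, which alters the speed of a signal along the ring. Second, the components are encoded separately, so their speeds can differ. Unequal transport is a classical cause of instability: see Turing [5] for diffusion, Rovinsky and Menzinger [6] for flow, and [7] for directed networks. Here all components have the same nominal coupling, and the encoder alone makes the difference.

The closest earlier result is (3). Bounds for other spiking loops, including nonlinear ones, appear in [4,8,9]. They treat the encoding error as a disturbance and give upper estimates. Bounded-error arguments are also standard in quantized consensus [10] and load balancing [11], and our upper bound follows that tradition. Large disagreement is known for some protocols with memoryless quantizers [12,13]. Our task is to show that the deterministic spike encoder itself produces an error of the worst possible order. We first solve a limiting relay problem by prescribing its switching instants, as in Tsypkin's method [14]. A fixed-point argument then yields an exact solution of the hybrid network.

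Section 2 fixes the model. Section 3 proves the upper bound, constructs the waves, and derives the threshold law. Section 4 compares three implementations of one example, and Section 5 concludes.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and $\|v\|_H=\sqrt{v^\top Hv}$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. For a function, it is the essential supremum of the largest absolute component. Vertical concatenation is $[v_1;v_2]$, $\operatorname{ReLU}(u)=\max(0,u)$ acts componentwise, $\{u\}=u-\lfloor u\rfloor$, and $\mathrm i$ is the imaginary unit. Graph matrices act blockwise on stacked vectors. The relation $a\asymp b$ means that $a/b$ lies between two positive constants.

## 2 Preliminaries

### 2.1 Communication topology

Agent $i$ receives spikes from the set $\mathcal N_i$. Let $d_i=|\mathcal N_i|$ and $d=\max_id_i$. The adjacency matrix $\mathcal A$ has $(i,p)$ entry one if $p\in\mathcal N_i$ and zero otherwise, and $\mathcal L=\operatorname{diag}(d_i)-\mathcal A$.

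**Assumption 1.** The graph is strongly connected, balanced, and free of self-loops.

The *directed ring* has $\mathcal N_i=\{i-1\}$, and the *bidirectional ring* has $\mathcal N_i=\{i-1,i+1\}$ with $N\ge3$. Indices are taken modulo $N$.

### 2.2 Spike-coupled network

**Assumption 2.** Each $f_i$ is continuous in $t$, is continuously differentiable and $L_f$-Lipschitz in $x_i$, and has $f_i(t,0)$ bounded.

We use the hybrid system of [1]. Agent $i$ has membrane potentials $\xi_{+,i},\xi_{-,i}\in[0,\Delta]^n$, and the flow is

$$\dot x_i=f_i(t,x_i)-kd_ix_i,\qquad\dot\xi_{\pm,i}=\operatorname{ReLU}(\pm x_i).\tag{4}$$

A neuron can fire when $\xi_{\pm,i,m}=\Delta$. Its potential is then reset to zero, and $\pm\alpha$ is added to $x_{p,m}$ for every $p$ with $i\in\mathcal N_p$. Simultaneous firings are processed one at a time.

Under Assumption 2, maximal solutions exist for all $t\ge0$ and have finitely many jumps in bounded time [1, Proposition 4]. By [1, Lemma 3], the coordinate $w:=x+k\mathcal A(\xi_+-\xi_-)$ does not jump and satisfies

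$$\dot w=f(t,x)-k\mathcal Lx,\tag{5}$$

where $f$ stacks the $f_i$. The quantity bounded in (3) is at most the *worst-case ultimate error*

$$\mathcal E:=\sup_{\text{maximal solutions}}\ \limsup_{t\to\infty}\ \max_i\|x_i(t,j)-s(t)\|,$$

where $j$ counts jumps. Since (3) covers every maximal solution and every agent, it is equivalently a bound on $\mathcal E$.

### 2.3 Agent class

To isolate the effect of spikes, we consider agents for which diffusive coupling needs no gain threshold.

**Assumption 3.** There exist $H\succ0$ and $\lambda_c>0$ such that, for all $i,t,u,v$,

$$(u-v)^\top H\,[f_i(t,u)-f_i(t,v)]\le-\lambda_c\|u-v\|_H^2.$$

This makes (2) contractive, so $\mathcal E$ does not depend on the choice of $s$.

**Assumption 4.** For some solution $s$ of (2), there are continuously differentiable *offsets* $\chi_i(t)$ and a constant $\bar\chi$ with

$$f_i(t,s)-\bar f(t,s)=\sum_{p\in\mathcal N_i}(\chi_i-\chi_p),\qquad\|\chi_i\|\le\bar\chi,\qquad\|\dot\chi_i\|\le\lambda_c\bar\chi.$$

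Identical agents have $\bar\chi=0$. Time-invariant agents have constant offsets at the equilibrium of (2). In general $\bar\chi$ may grow with $N$, but it does not when a fixed pattern of time-invariant agents is repeated around a ring.

## 3 Error amplification under neuro-spike communication

### 3.1 An upper bound at every gain

The graph enters our estimate through

$$\Lambda_k:=\int_0^\infty e^{-\lambda_ct/k}\,\|\mathcal Le^{-\mathcal Lt}\|_\infty\,dt.$$

**Lemma 1.** *We have*

1. *$\Lambda_k\le\sqrt{\pi dk/\lambda_c}$ on every graph;*
2. *$\Lambda_k\le2N$ on the directed ring;*
3. *$\Lambda_k\le2+\log(1+4k/\lambda_c)$ on the bidirectional ring.*

**Proof.** We use the standard Poisson representation. Write $\mathcal L=d(I-Q)$ with $Q$ stochastic. Then $e^{-\mathcal Lt}=\sum_jp_j(t)Q^j$, where $p_j(t)$ are the Poisson probabilities with mean $td$. By Cauchy–Schwarz,

$$\|\mathcal Le^{-\mathcal Lt}\|_\infty\le\sum_j|\dot p_j(t)|=\frac1t\sum_jp_j(t)\,|j-td|\le\sqrt{d/t}.\tag{6}$$

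Integration gives the first claim.

On the directed ring, let $\Pi=\mathbf 1_N\mathbf 1_N^\top/N$ and $t_0=N^2/4$. Fourier diagonalization gives

$$\|e^{-\mathcal Lt_0}-\Pi\|_\infty\le\sum_{j=1}^{N-1}e^{-t_0(1-\cos(2\pi j/N))}\le2\sum_{j\ge1}e^{-2j^2}<\frac12.$$

Since $\mathcal Le^{-\mathcal L(t+jt_0)}=\mathcal Le^{-\mathcal Lt}(e^{-\mathcal Lt_0}-\Pi)^j$, we obtain $\Lambda_k\le2\int_0^{t_0}t^{-1/2}dt=2N$.

Finally, let $\mathcal L_1$ be the Laplacian of the directed ring. The bidirectional ring has $\mathcal L=\mathcal L_1+\mathcal L_1^\top=\mathcal L_1\mathcal L_1^\top$, and the two factors commute. Applying (6) to each gives $\|\mathcal Le^{-\mathcal Lt}\|_\infty\le1/t$. This norm is also at most $4$, and the third claim follows by integration. $\square$

**Theorem 2.** *Under Assumptions 1–4, for all $\alpha,k>0$,*

$$\mathcal E\le C_f\left(\sqrt n\,d\,(1+\Lambda_k)\,\alpha+\frac{\bar\chi}k\right),\qquad C_f:=1+\sqrt{\|H\|\|H^{-1}\|}\left(1+\frac{L_f}{\lambda_c}\right).\tag{7}$$

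**Proof.** Let $\varrho$ be the factor multiplying $C_f$ in (7). The difference $r=w-x$ satisfies $\|r_i\|\le\sqrt n\,d\alpha$. Define $v$ by

$$\dot v=-\lambda_cv-k\mathcal Lv+k\mathcal Lr,\qquad v(0)=0.$$

Variation of constants gives $\|v_i\|\le\sqrt n\,d\Lambda_k\alpha$.

Set $e_i=w_i-v_i-s-\chi_i/k$. Then $e$ does not jump, and $\|x_i-s-e_i\|\le\varrho$. By (5) and Assumption 4,

$$\dot e_i=f_i(t,x_i)-f_i(t,s)-k(\mathcal Le)_i+\lambda_cv_i-\dot\chi_i/k.$$

Replacing $x_i$ by $s+e_i$ changes the right-hand side by at most $L_f\varrho$. The last two terms together have norm at most $\lambda_c\varrho$. Hence the vector $V$ with entries $\|e_i\|_H$ satisfies, componentwise and almost everywhere,

$$\dot V\le-(\lambda_cI+k\mathcal L)V+\sqrt{\|H\|}\,(L_f+\lambda_c)\varrho\,\mathbf 1_N.$$

Because $e^{-k\mathcal Lt}$ is stochastic, $\limsup V_i\le\sqrt{\|H\|}(1+L_f/\lambda_c)\varrho$. This proves (7). $\square$

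### 3.2 Rotating waves and their long-wave limit

We now take $f_i(t,x_i)=Fx_i$ on the directed ring, with $F$ close to

$$P:=\begin{bmatrix}1&-1\\1&-1\end{bmatrix},\qquad P^2=0.$$

For a lag $\varepsilon\in(0,1/2]$ with $N\varepsilon\in2\mathbb Z$ and a parameter $z>0$, put

$$\omega=\varepsilon+z\varepsilon^2,\qquad B=\frac{2F}{k\varepsilon^2}.$$

We look for solutions

$$x_i(t)=\alpha X(k\omega t-i\varepsilon),\qquad\xi_{\pm,i}(t)=\Delta\,\Xi_\pm(k\omega t-i\varepsilon),\tag{8}$$

where $X$ is *antiperiodic*, meaning $X(\phi+1)=-X(\phi)$, and $\Xi_\pm(\phi+1)=\Xi_\mp(\phi)$.

Write $Z=\Xi_+-\Xi_-$. Suppose that, in the sense of distributions,

$$\Xi_\pm'=\omega^{-1}\operatorname{ReLU}(\pm X)-S_\pm',\qquad\Xi_\pm\in[0,1]^2,\tag{9}$$

$$\omega\bigl(X+Z(\cdot+\varepsilon)\bigr)'=X(\cdot+\varepsilon)-X+\tfrac12\varepsilon^2BX,\tag{10}$$

where the spike counts $S_\pm$ are nondecreasing and integer-valued. Then (8) is a solution of the hybrid network. Indeed, (9) says that every jump of a count resets the corresponding potential from $1$ to $0$. Substituting (9) into (10) gives

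$$\omega X'=(F/k-I)X+\omega(S_+-S_-)'(\cdot+\varepsilon),$$

which is (4) together with the spikes of agent $i-1$.

We first study (10) as a linear equation with a given antiperiodic input $Z$. Such functions are determined on $J:=[-1/2,1/2]$ and have Fourier expansions in $e^{\mathrm i\nu\phi}$, $\nu\in\pi(2\mathbb Z+1)$. Define

$$\|Z\|_*:=\sum_\nu\|\hat Z(\nu)\|/|\nu|.$$

Cauchy–Schwarz shows that $\|Z\|_*\le C\|Z\|_{L^2}$. Applied to the tails of the sum, it also shows that weak convergence in $L^2(J)$ implies convergence in $\|\cdot\|_*$.

Fix $\mu>0$ and let $B_0=P/\mu$. Denote by $U=\mathcal T_zZ$ the antiperiodic solution of

$$2zU'-U''=B_0U-2Z'.\tag{11}$$

**Lemma 3.** *Let $z$ range over a compact subset of $(0,\infty)$.*

1. *$\|\mathcal T_zZ\|_\infty\le C\|Z\|_*$. The map $(z,Z)\mapsto\mathcal T_zZ$ is continuous into the continuous functions with the uniform norm, when $Z$ is measured in $\|\cdot\|_*$.*
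2. *For $B$ near $B_0$, equation (10) has a unique antiperiodic solution $X\in L^2(J)$, which depends continuously on $z$ and $Z\in L^2(J)$.*
3. *$\|\varepsilon X-\mathcal T_zZ\|_\infty\to0$ as $(\varepsilon,B)\to(0,B_0)$, uniformly in $z$ and in $\|Z\|_\infty\le3$.*

**Proof.** Since $B_0$ is nilpotent, $\mathcal T_z$ has the well-defined multiplier

$$M_0(\nu)=-2\mathrm i\nu\bigl((\nu^2+2\mathrm iz\nu)I-B_0\bigr)^{-1}=O(1/|\nu|).$$

This gives the first claim.

Set $D_\nu=\mathrm i\nu\omega+1-e^{\mathrm i\nu\varepsilon}$. Its real part gives $|D_\nu|\ge2\nu^2\varepsilon^2/\pi^2$ when $|\nu|\varepsilon\le\pi$. Its imaginary part gives $|D_\nu|\ge|\nu|\varepsilon/2$ otherwise. In particular, $|D_\nu|\ge2\varepsilon^2$.

The inverse of $I-yB$ is uniformly bounded for complex $|y|\le1/4$ and $B$ near $B_0$. Therefore (10) is equivalent to saying that $\varepsilon(X+Z(\cdot+\varepsilon))$ is obtained from $Z$ by the multiplier

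$$M_\varepsilon(\nu)=\varepsilon e^{\mathrm i\nu\varepsilon}\bigl(D_\nu I-\tfrac12\varepsilon^2B\bigr)^{-1}\bigl((1-e^{\mathrm i\nu\varepsilon})I-\tfrac12\varepsilon^2B\bigr).$$

The last factor has norm at most $C\min\{|\nu|\varepsilon,1\}$, so $\|M_\varepsilon(\nu)\|\le C/|\nu|$. Together with continuity in $z$ at each frequency, this proves the second claim.

For each fixed $\nu$, we have $2D_\nu/\varepsilon^2\to\nu^2+2\mathrm iz\nu$, and hence $M_\varepsilon(\nu)\to M_0(\nu)$ uniformly in $z$. By dominated convergence, this convergence holds in $\ell^2$. The third claim follows from

$$\|\varepsilon X-\mathcal T_zZ\|_\infty\le\|M_\varepsilon-M_0\|_{\ell^2}\|Z\|_{L^2}+\varepsilon\|Z\|_\infty.\qquad\square$$

### 3.3 A nondegenerate limit profile

In a large wave, we expect the active potential to average $1/2$ while the idle potential stays at a value $1/2-h_m$. This suggests square waves as inputs to (11).

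Let $\operatorname{sq}$ be the antiperiodic function equal to $1$ on $(0,1)$. For $\psi=(a,b,h,z)$, define

$$h_1=h+\mu a,\qquad h_2=h,\qquad\phi_1=0,\qquad\phi_2=\mu b,$$

$$Z_m^\psi=h_m\operatorname{sq}(\cdot-\phi_m),\qquad U^\psi=\mathcal T_zZ^\psi.$$

Each component must vanish where its square wave switches. It must also fire an integer number of times per half-period. We therefore need to control the four quantities

$$\Phi(\psi,U):=\Bigl[U_1(\phi_1);\ U_2(\phi_2);\ \int_{\phi_1}^{\phi_1+1}U_1;\ \int_{\phi_2}^{\phi_2+1}U_2\Bigr].$$

**Lemma 4.** *There exist $\mu,\delta,A_1,A_2>0$, $\rho\in(0,1/2)$, a closed ball $\mathcal B\subset\mathbb R^4$, and an invertible matrix $M$ such that, for all $\psi\in\mathcal B$ and $m=1,2$:*

1. *$z>0$, $|h_m|\le1/4$, and $|\phi_m|\le\rho$;*
2. *$(U_m^\psi)'\ge6$ almost everywhere on $[-\rho,\rho]$, and $\operatorname{sgn}(\phi)U_m^\psi(\phi)\ge\delta$ for $\rho\le|\phi|\le1/2$;*
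3. *$\psi-M\bigl(\Phi(\psi,U^\psi)-[0;0;A_1;A_2]+e\bigr)\in\mathcal B$ whenever $\|e\|\le\delta$.*

**Proof.** *Step 1: explicit solution.* Let $g$ and $G$ be the antiperiodic solutions of

$$g'-2zg=2\operatorname{sq},\qquad2zG'-G''=g.$$

With $\tau=\tanh z$, we have $g(\phi)=((1-\tau)e^{2z\phi}-1)/z$ on $[0,1]$. In particular, $g$ and $G''$ are Lipschitz. Substitution in (11) gives

$$U_m^\psi=h_mg(\cdot-\phi_m)+V,\qquad V=aG+h\,\frac{G-G(\cdot-\mu b)}\mu.\tag{12}$$

Write $g_0=g(0)$, $\bar g=\int_0^1g$, and $\bar G=\int_0^1G$. Then

$$g_0=-\frac\tau z,\quad\bar g=\frac{\tau-z}{z^2},\quad G'=-\frac12\partial_zg,\quad G(0)=\frac14\partial_z\bar g,\quad\bar G=\frac{\bar g}{4z^2}-\frac{G(0)}z.\tag{13}$$

The third identity follows by differentiating the equation for $g$ in $z$. The fourth follows from $2G(0)=-\int_0^1G'$.

For the fifth, let $\partial^{-1}$ denote the antiperiodic primitive. On $[0,1]$ we have $2zG-G'=\partial^{-1}g$ and $g-2z\,\partial^{-1}g=2\phi-1$. Integrating both equations over $[0,1]$ gives the identity.

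*Step 2: the limit $\mu\to0$.* Define

$$Q_\mu[u_1;u_2;u_3;u_4]=[u_1;\ (u_2-u_1)/\mu;\ u_3;\ (u_3-u_4)/\mu].$$

By (12) and antiperiodicity,

$$Q_\mu\Phi(\psi,U^\psi)=\Bigl[h_1g_0+V(0);\ -ag_0+\frac{V(\mu b)-V(0)}\mu;\ h_1\bar g+\int_0^1V;\ a\bar g+\frac2\mu\int_0^{\mu b}V\Bigr].$$

As $\mu\to0$, $V\to aG+hbG'$ in $C^1$, locally uniformly in $\psi$. Thus this vector converges locally uniformly to the smooth map $\Phi^0$ with entries

$$\begin{aligned}\Phi_1^0&=hg_0+aG(0)+hbG'(0),&\qquad\Phi_2^0&=-ag_0+abG'(0)+hb^2G''(0),\\ \Phi_3^0&=h\bar g+a\bar G-2hbG(0),&\Phi_4^0&=a\bar g-2bhg_0+2b\,\Phi_1^0.\end{aligned}$$

*Step 3: the base point.* The function $\bar g(z)$ is negative and tends to zero at both ends of $(0,\infty)$. Let $z_*$ be a minimizer. Since $\partial_z\bar g=(2z-2\tau-z\tau^2)/z^3$, identities (13) give, at $z=z_*$,

$$z=\frac{2\tau}{2-\tau^2},\qquad G(0)=0,\qquad\bar g=-\frac{\tau^2}{2z},\qquad G'(0)=\frac{\bar g}2,\tag{14}$$

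$$\gamma:=\partial_zG(0)=\frac{\tau^2-2z\tau(1-\tau^2)}{4z^3}.$$

Choose $\psi_*=(16/\bar g,\ 2g_0/\bar g,\ 0,\ z_*)$. At this point,

$$aG'(0)=8,\qquad\Phi^0(\psi_*)=[0;0;4/z_*^2;16].$$

Moreover, $G$ vanishes only at the integers. Otherwise it would have at least two zeros modulo $1$. Rolle's theorem, applied to $G$ and then to $e^{-2z\phi}G'$, would give two zeros of $g$ modulo $1$. This is impossible because $g$ is strictly increasing on $[0,1]$.

*Step 4: nondegeneracy.* Let $\mathcal J$ be the Jacobian of $\Phi^0$ at $\psi_*$. Since $\Phi_1^0(\psi_*)=0$, replacing $\Phi_4^0$ by $\Phi_4^0-2b\Phi_1^0$ is a row operation on $\mathcal J$. The $b$-column is then $[0;8;0;0]$.

Delete that column and the second row, and divide the $z$-column by $a$. The remaining determinant is

$$\det\begin{bmatrix}0&2g_0&\gamma\\[2pt]\dfrac{\bar g}{4z^2}&\bar g&-\dfrac{\bar g}{2z^3}-\dfrac\gamma z\\[6pt]\bar g&-\dfrac{4g_0^2}{\bar g}&0\end{bmatrix}=-\frac{g_0\bar g^2}{z^3}-\gamma\Bigl(\bar g+\frac{g_0}z\Bigr)^2=\frac{\tau(\tau^6-4\tau^4-2\tau^2+4)}{16z^4}.$$

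The last equality uses $\bar g+g_0/z=-1/z$ and (14).

If this determinant vanished, $\tau$ would be algebraic. Then $z\ne0$ would be algebraic by (14), and so would $e^{2z}=(1+\tau)/(1-\tau)$. This contradicts the Hermite–Lindemann theorem, which states that $e^u$ is transcendental for algebraic $u\ne0$. Hence $\mathcal J$ is invertible.

*Step 5: choice of constants.* As $(\psi,\mu)\to(\psi_*,0)$, formula (12) shows that $U_m^\psi$ converges in $W^{1,\infty}$ to the function $aG$ of Step 3. That function has slope $8$ at its only zero in $J$. Thus claims 1 and 2 hold for suitable $\rho,\delta$, every small ball $\mathcal B$ centered at $\psi_*$, and every small $\mu$.

Choose $\mathcal B$ so small that

$$\psi\mapsto\psi-\mathcal J^{-1}\bigl(\Phi^0(\psi)-\Phi^0(\psi_*)\bigr)$$

maps it into the concentric ball of half the radius. Put $M=\mathcal J^{-1}Q_\mu$, $A_1=4/z_*^2$, and $A_2=A_1-16\mu$, so that $Q_\mu[0;0;A_1;A_2]=\Phi^0(\psi_*)$. By Step 2, claim 3 holds once we fix $\mu$ small enough and then decrease $\delta$. $\square$

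### 3.4 Existence of spike-induced waves

The following theorem is our main result.

**Theorem 5.** *There exist an open neighborhood $\mathcal F$ of $P$ in $\mathbb R^{2\times2}$ and constants $c_0,c_1>0$, $k_0\ge1$ with the following property. Let $F\in\mathcal F$, $\alpha>0$, and*

$$k_0\le k\le c_1N^2.$$

*Then the directed ring of $N$ agents $f_i(t,x_i)=Fx_i$, with $\Delta=\alpha/k$, has a periodic solution of the form (8). For every agent $i$ and both components $m$,*

$$\lim_{T\to\infty}\frac1T\int_0^T|x_{i,m}(t)|\,dt\ge c_0\,\alpha\sqrt k.$$

The set $\mathcal F$ contains the Hurwitz matrices $P-\lambda I$ for all small $\lambda>0$.

**Proof.** Fix the objects of Lemma 4. We first solve (9)–(10) for every $(\varepsilon,B)$ sufficiently close to $(0,B_0)$.

*Step 1: control of the zero crossings.* Let $\mathcal K$ be the set of antiperiodic functions $R$ with values in $\mathbb R^2$ such that $\|R\|_\infty\le2$ and $\|R\|_*\le\eta$. It is closed, bounded, and convex in $L^2(J)$. For $(\psi,R)\in\mathcal B\times\mathcal K$, put

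$$Z=Z^\psi+R,\qquad U=\mathcal T_zZ,$$

and let $X$ solve (10) with this input.

The difference $Y=U-U^\psi=\mathcal T_zR$ satisfies $\|Y\|_\infty\le C\eta$. Integrating (11) gives

$$Y'=2R+2zY-B_0\,\partial^{-1}Y.$$

Fix $\eta>0$ so small that $\|Y\|_\infty\le\delta/4$ and $\|Y'-2R\|_\infty\le1$. Then $\|Y'\|_\infty\le5$, and Lemma 4 yields

$$U_m'\ge1\ \text{ a.e. on }[-\rho,\rho],\qquad\operatorname{sgn}(\phi)U_m(\phi)\ge\delta/2\ \text{ for }\rho\le|\phi|\le\tfrac12.\tag{15}$$

Thus $U_m$ has exactly one zero in $J$. It is negative before that zero and positive after it.

*Step 2: a fixed-point map.* Let $K_m=\lfloor A_m/\varepsilon^2\rfloor$ and $\sigma\in(0,\varepsilon]$. On $J$, define the strictly increasing functions

$$\begin{aligned}\theta_{+,m}(\phi)&=\tfrac12-h_m+\sigma\phi+\frac1\omega\int_{-1/2}^\phi\operatorname{ReLU}(X_m),\\ \theta_{-,m}(\phi)&=\tfrac12-h_m+\sigma\phi-\frac1\omega\int_\phi^{1/2}\operatorname{ReLU}(-X_m).\end{aligned}\tag{16}$$

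The term $\sigma\phi$ is a regularization and will be removed in Step 4. Set

$$e_m=A_m-\varepsilon\omega K_m+\int_J\bigl(\varepsilon|X_m|-|U_m|\bigr),$$

and define $\Psi(\psi,R)=(\tilde\psi,\tilde R)$ by

$$\tilde\psi=\psi-M\bigl(\Phi(\psi,U)-[0;0;A_1-e_1;A_2-e_2]\bigr),$$

$$\tilde R_m=\{\theta_{+,m}\}-\{\theta_{-,m}\}-h_m\operatorname{sgn}U_m\quad\text{on }J.$$

For fixed $(\varepsilon,B,\sigma)$, the map $\Psi$ is continuous in $\mathbb R^4\times L^2(J)$. Indeed, Lemma 3 shows that $X$ varies continuously in $L^2$, and that $U$ and $\theta_{\pm,m}$ vary continuously in the uniform norm. Moreover, $U_m$ has one zero, and $\theta_{\pm,m}$ takes integer values at only finitely many points. Dominated convergence therefore applies to $\tilde R$.

The functions $\tilde R$ are uniformly bounded and have uniformly bounded variation. By Helly's selection theorem, the image of $\Psi$ is relatively compact.

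*Step 3: $\Psi$ preserves $\mathcal B\times\mathcal K$.* By Lemma 3, $e_m\to0$ uniformly as $(\varepsilon,B)\to(0,B_0)$. Also, $\|\Phi(\psi,U)-\Phi(\psi,U^\psi)\|\le\delta/2$. Hence Lemma 4 gives $\tilde\psi\in\mathcal B$ for $(\varepsilon,B)$ close to $(0,B_0)$.

Clearly $\|\tilde R\|_\infty\le2$. It remains to show that $\|\tilde R\|_*\to0$, uniformly in $\psi$, $R$, and $\sigma$.

Take any sequence of these data with $(\varepsilon,B)\to(0,B_0)$. Along a subsequence, $\psi$ converges, $R$ converges weakly in $\mathcal K$, and each $\{\theta_{\pm,m}\}$ converges weakly to some $\Theta_{\pm,m}$. By Lemma 3, $U$ and $\varepsilon X$ converge uniformly to a common limit $U^\infty$, which satisfies (15). Let $\phi_m^\infty$ be the zero of $U_m^\infty$ in $J$, and let $h_m^\infty=\lim h_m$.

For $\phi<\phi_m^\infty$, the integral in $\theta_{+,m}(\phi)$ eventually vanishes. Since $1/2-h_m^\infty\in[1/4,3/4]$, we get $\Theta_{+,m}=1/2-h_m^\infty$ there.

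A primitive of $\{u\}-1/2$ has oscillation $1/8$. Therefore, on every interval $J'\subset J$,

$$\left|\int_{J'}\bigl(\{\theta_{+,m}\}-\tfrac12\bigr)\,\varepsilon\omega\,\theta_{+,m}'\right|\le\frac{\varepsilon\omega}8.$$

Since $\varepsilon\omega\,\theta_{+,m}'\to\operatorname{ReLU}(U_m^\infty)$ uniformly, it follows that $\Theta_{+,m}=1/2$ almost everywhere on $\phi>\phi_m^\infty$.

The same two arguments give $\Theta_{-,m}=1/2$ before $\phi_m^\infty$ and $\Theta_{-,m}=1/2-h_m^\infty$ after it. Consequently,

$$\Theta_{+,m}-\Theta_{-,m}=h_m^\infty\operatorname{sgn}U_m^\infty.$$

Thus $\tilde R\to0$ weakly along the subsequence, and so $\|\tilde R\|_*\to0$. As the sequence was arbitrary, the convergence is uniform.

*Step 4: an exact profile.* Fix $(\varepsilon,B)$ so close to $(0,B_0)$ that Step 3 applies and $\|\varepsilon X-U\|_\infty\le\delta/4$. Schauder's theorem gives a fixed point of $\Psi$ for each $\sigma\in(0,\varepsilon]$.

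At a fixed point, invertibility of $M$ gives $U_m(\phi_m)=0$. Hence $\operatorname{sgn}U_m=\operatorname{sq}(\cdot-\phi_m)$, and the last two entries of $\Phi(\psi,U)$ equal $\int_J|U_m|$. The remaining fixed-point equations reduce to

$$Z_m=\{\theta_{+,m}\}-\{\theta_{-,m}\},\qquad\int_J|X_m|=\omega K_m.\tag{17}$$

Now let $\sigma\to0$. Along a subsequence, $\psi$ converges and the equi-Lipschitz functions $\theta_{\pm,m}$ converge uniformly. By Helly's theorem, we may also assume that their integer parts converge pointwise to nondecreasing integer-valued functions $S_{\pm,m}$.

In the limit, set $\Xi_\pm=\theta_\pm-S_\pm\in[0,1]^2$. Both $Z$ and $X$ converge in $L^2$. The limit therefore satisfies $Z=\Xi_+-\Xi_-$, equation (10), formulas (16) with $\sigma=0$, and the second identity in (17). In particular, (9) holds in the interior of $J$.

Extend the potentials by $\Xi_\pm(\phi+1)=\Xi_\mp(\phi)$. We must check (9) at $\phi=1/2$. By (15), $X_m$ is positive near the right end of $J$ and negative near its left end. The idle potentials therefore match:

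$$\Xi_{-,m}(\tfrac12-0)=\tfrac12-h_m=\Xi_{+,m}(-\tfrac12+0).$$

For the active potentials, (17) gives $\theta_{+,m}(1/2)-\theta_{-,m}(-1/2)=K_m$. Hence

$$\Xi_{+,m}(\tfrac12-0)-\Xi_{-,m}(-\tfrac12+0)\in\mathbb Z.$$

The first term is positive, because that potential is strictly increasing just before $1/2$. The difference is thus $0$ or $1$, so the potential is either continuous or undergoes a legitimate firing. This proves (9) on $\mathbb R$.

*Step 5: closing the ring.* Let $\varepsilon_0=\sqrt{2\mu/k}$, and let $\varepsilon$ be the smallest multiple of $2/N$ that is at least $\varepsilon_0$. For $k\le c_1N^2$,

$$1\le\frac\varepsilon{\varepsilon_0}\le1+\sqrt{2c_1/\mu},\qquad B=\Bigl(\frac{\varepsilon_0}\varepsilon\Bigr)^2\frac F\mu.$$

Choose $k_0$ large, and choose $c_1$ and $\mathcal F$ small. Then Step 4 applies, $\varepsilon\le2\varepsilon_0$, and $K_m\ge A_m/(2\varepsilon^2)$. By (17), the time average of $|x_{i,m}|$ is

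$$\alpha\omega K_m\ge\frac{\alpha A_m}{2\varepsilon}\ge\frac{A_m}{4\sqrt{2\mu}}\,\alpha\sqrt k.\qquad\square$$

**Remark 6.** The hybrid model allows a neuron with zero input to wait at its threshold. For $(\varepsilon,B)$ close enough to $(0,B_0)$, the waves do not use this freedom.

To see this, fix a component and drop its index. By (10), the function $X(\phi)+Z(\phi+\varepsilon)-\omega^{-1}\int_\phi^{\phi+\varepsilon}X$ is the corresponding component of $\frac{\varepsilon^2}{2\omega}B\,\partial^{-1}X$. By Lemma 3 and (11), it is uniformly close to $zU+Z-U'/2$. Step 1 bounds the latter by $zU-9/4$ on $[-\rho,\rho]$. Thus, on a fixed neighborhood of the zero of $U$,

$$X(\phi)\le-1+\frac1\omega\int_\phi^{\phi+\varepsilon}X.\tag{18}$$

Elsewhere in $J$, $X$ has the sign of $U$.

Let $\phi^\circ=\sup\{\phi\in J:X(\phi)\le0\}$. Only positive spikes arrive on $(\phi^\circ-\varepsilon,\phi^\circ)$, so $\omega X'\ge-X-O(\varepsilon)$ there. Hence $X\le O(\varepsilon)$ on this interval, and once $X\ge0$ it stays above $-O(\varepsilon)$. Applying (18) backward gives $X<0$ on $[-1/2,\phi^\circ-\varepsilon)$. By (16), a neuron therefore has zero input only while its potential is $1/2-h_m+O(\varepsilon)$, which is below threshold.

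**Corollary 7.** *Let all agents have the same Hurwitz matrix $F\in\mathcal F$, and let $c_1N^2\ge k_0$. With implied constants depending only on $F$:*

1. *On the directed ring, $\mathcal E\asymp\alpha\sqrt k$ for $k_0\le k\le c_1N^2$, and $\sup_{k>0}\mathcal E\asymp N\alpha$.*
2. *For $k\ge k_0$, the supremum of $\mathcal E$ over graphs of all sizes that satisfy Assumption 1 and have degree at most $d$ has order $d^{3/2}\alpha\sqrt k$.*
3. *If a bound of the form (3), with nonnegative constants, holds on the directed ring for all $\alpha>0$ and $k>k^\star$, then*
$$k^\star\ge\frac{c_1}2N^2\qquad\text{or}\qquad\beta_1+\frac{2\beta_3}{c_1N^2}\ge c_0\sqrt{c_1}\,N.$$

**Proof.** The upper bounds follow from Lemma 1 and Theorem 2 with $\bar\chi=0$. Theorem 5 then gives the first claim.

For the second, replace each vertex of a long directed ring by $d$ agents, each receiving from all $d$ agents of the preceding group. Solutions that are identical within groups obey the ring equations with amplitude $d\alpha$ and gain $dk$. Theorem 5 gives an error of at least $c_0d\alpha\sqrt{dk}$.

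For the third, suppose that $k^\star<c_1N^2/2$. Apply (3) to the wave at $k=c_1N^2$, divide by $\alpha$, and let $\alpha\to\infty$. $\square$

### 3.5 Sharp accuracy–communication trade-off

Under Assumptions 1–4, Theorem 2 and Lemma 1 give

$$\mathcal E\le C\bigl(\Delta k^{3/2}+1/k\bigr),\qquad k\ge1,$$

where $C$ depends only on $n$, $d$, $C_f$, $\lambda_c$, and $\bar\chi$. This yields two tuning rules that do not involve $N$.

**Case 1 (Prescribed threshold):** For $\Delta\le1$, the choice $\alpha=\Delta^{3/5}$ gives $\mathcal E\le2C\Delta^{2/5}$.

**Case 2 (Prescribed accuracy):** For $\Gamma\le2C$, the choices $\Delta=(\Gamma/2C)^{5/2}$ and $\alpha=(\Gamma/2C)^{3/2}$ give $\mathcal E\le\Gamma$.

To show that these rates are optimal, fix a Hurwitz matrix $F\in\mathcal F$. On a directed ring of even length, take the agents

$$f_i(x_i)=\begin{bmatrix}F&0\\0&-1\end{bmatrix}x_i+\bigl[0;\,0;\,1+(-1)^i\bigr],\qquad x_i\in\mathbb R^3.\tag{19}$$

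The blended equilibrium is $s=[0;0;1]$. Assumptions 2–4 hold with constants independent of $N$, using $\chi_i=[0;0;(-1)^i/2]$.

**Theorem 8.** *For the network (19), there exist $c,C>0$, depending only on $F$, such that for every even $N$ and all $\alpha,\Delta>0$,*

$$\mathcal E\ge c\min\bigl\{1,\ \Delta^{2/5},\ N^2\Delta\bigr\}.\tag{20}$$

*Consequently:*

1. *If $\Delta\le1$ and $N\ge\Delta^{-3/10}$, then $\inf_{\alpha>0}\mathcal E\asymp\Delta^{2/5}$.*
2. *If $\Gamma$ is sufficiently small and $N\ge\Gamma^{-3/4}$, every tuning with $\mathcal E\le\Gamma$ has $\Delta\le C\Gamma^{5/2}$. Every solution under such a tuning emits, in the long run, at least $\Gamma^{-5/2}/C$ spikes per unit time, averaged over the agents. Case 2 attains both orders.*

**Proof.** Define

$$m_0=\frac1N\sum_ix_{i,3},\qquad m_1=\frac1N\sum_i(-1)^ix_{i,3}.$$

By (5), the corresponding averages of $w$ have derivatives $1-m_0$ and $1-(1+2k)m_1$. Theorem 2 shows that $w$ is bounded. Hence the time averages of $m_0$ and $m_1$ are $1$ and $1/(1+2k)$.

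Since $|m_1|\le\max_i|x_{i,3}-1|$, we obtain $\mathcal E\ge1/(1+2k)$.

By (4), the number of spikes up to time $T$ is $\Delta^{-1}\int_0^T\|x\|_1dt+O(1)$. The long-run firing rate per agent therefore lies between $1/\Delta$ and $(1+\sqrt3\,\mathcal E)/\Delta$. In particular, firing never stops. Each spike moves a state by $\alpha$, so $\mathcal E\ge\alpha/2$.

We now distinguish three ranges of the gain. If $k<k_0$, then $\mathcal E\ge1/(1+2k_0)$. If $k>c_1N^2$, then $\mathcal E\ge k\Delta/2\ge c_1N^2\Delta/2$.

In the remaining range, the first two components can follow the wave of Theorem 5, because they evolve independently of the third. Thus

$$\mathcal E\ge\max\Bigl\{\frac1{3k},\ c_0\Delta k^{3/2}\Bigr\}\ge\Bigl(\frac1{3k}\Bigr)^{3/5}\bigl(c_0\Delta k^{3/2}\bigr)^{2/5}=3^{-3/5}c_0^{2/5}\Delta^{2/5}.$$

This proves (20).

The first consequence follows from Case 1 and $N^2\Delta\ge\Delta^{2/5}$. For the second, $\mathcal E\le\Gamma<c$ forces either $\Delta\le(\Gamma/c)^{5/2}$ or $\Delta\le\Gamma/(cN^2)\le\Gamma^{5/2}/c$. The firing-rate bounds above and Case 2 complete the proof. $\square$

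For (19), the constants $\beta_1$ and $\beta_2$ of [1] both have order $N^{5/2}$. Bound (3) therefore certifies only thresholds of order at most $\Gamma^2/N^5$. On rings with $N\ge\Gamma^{-3/4}$, this can be raised to order $\Gamma^{5/2}$ and no further.

## 4 An illustrative example

Consider identical agents with

$$F_\lambda=\begin{bmatrix}1-\lambda&-1\\1&-1-\lambda\end{bmatrix},$$

where $\lambda>0$ is fixed and small enough that $F_\lambda\in\mathcal F$. Under diffusive coupling, $x(t)=(e^{-k\mathcal Lt}\otimes e^{F_\lambda t})x(0)$, which tends to zero on every graph and at every gain.

With spikes, the outcome depends on the topology. It also depends on the coordinates in which the state is encoded, as the next result shows.

**Proposition 9.** *Under Assumption 1, let $f_i(t,x_i)=Fx_i$ with $F$ triangular and Hurwitz. Then, for all $\alpha,\Delta>0$, every maximal solution fires finitely many spikes and satisfies $x\to0$.*

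**Proof.** By triangularity, we can choose weights $\varpi_m>0$ successively so that

$$\varpi_lF_{ll}+\sum_{m\ne l}\varpi_m|F_{ml}|\le-1\qquad\text{for every }l.$$

Define

$$V=\sum_{i,m}\varpi_m\bigl(|x_{i,m}|+kd_i(\xi_{+,i,m}+\xi_{-,i,m})\bigr).$$

Along flows, the terms containing $k$ cancel, and $\dot V\le-\|x\|_1$ almost everywhere.

A firing in component $m$ of agent $i$ lowers the potential term by $\varpi_md_i\alpha$. By balance it reaches exactly $d_i$ agents, so it raises the other terms by at most that amount. Thus $V$ does not increase at jumps, and $\int_0^\infty\|x\|_1dt<\infty$.

Only finitely many spikes can therefore occur. After the last one, $\dot x_i=(F-kd_iI)x_i$, so $x\to0$. $\square$

A rotation by $45^\circ$ makes $F_\lambda$ triangular and leaves all constants in (3) unchanged. Combining Corollary 7, Lemma 1, Theorem 2, and Proposition 9 gives the following comparison for $k_0\le k\le c_1N^2$.

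| Spike implementation | Worst-case ultimate error |
|---|---|
| Directed ring, given coordinates | $\asymp\alpha\sqrt k$ |
| Bidirectional ring, given coordinates | $O(\alpha\log(1+k))$ |
| Either ring, coordinates rotated by $45^\circ$ | $0$, with finitely many spikes |

Reverse links also help the heterogeneous agents (19). On the bidirectional ring their offsets are $[0;0;(-1)^i/4]$, and Theorem 2 shows that a threshold of order $\Gamma^2/\log(1/\Gamma)$ suffices at every even size.

## 5 Conclusion

The neuro-spike coupling of [1] can amplify its encoding error by a factor of order $\sqrt k$, even for identical stable linear agents. On a directed ring, this factor reaches order $N$. For agents with a common contraction metric and bounded offsets on graphs of bounded degree, the amplification is no larger, and the optimal size-independent threshold has order $\Gamma^{5/2}$.

The lower bounds concern this particular architecture. The constants $c_0,c_1,k_0$ and the neighborhood $\mathcal F$ come from compactness arguments and are not explicit. We construct waves only for $k\le c_1N^2$, and we do not determine their stability. Whether errors of the same order persist from an open set of initial conditions remains open.
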